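# A SHORT PROOF OF THE BURMAN–CHEN THEOREM ON SELECTING A REGRESSION ESTIMATE

Claude

*Autonomous unpublished manuscript*

The asymptotic optimality of Burman and Chen's selection rule for heteroscedastic regression is given a short, self-contained proof. The loss and the criterion are each treated as a single quadratic polynomial in the errors, so that only a mean and two derivatives have to be computed. Three of the nine original conditions are not needed, and $2s+4$ moments suffice in place of $4s$. An example shows how one condition must be read when the weights vary with the sample size.

*AMS subject classifications.* Primary 62G08; secondary 60E15.

*Key words and phrases.* Linear smoother, heteroscedasticity, asymptotic optimality, quadratic form.

## 1. Introduction.

Suppose that $n$ independent copies of a pair $(X,Y)$ are observed, and that $m(x)=E(Y|X=x)$ is to be estimated by one of many linear smoothers. The variance of $Y$ given $X$ is unknown and need not be constant. Burman and Chen (1989) choose the smoother by minimizing a residual sum of squares in which the $j$th term has weight $1+2H_{jj}$, where $H$ is the smoothing matrix. Their Theorem 4.4 says that the chosen estimate has asymptotically the smallest loss and the smallest conditional risk.

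For fixed designs, results of this kind are due to Shibata (1981) and Li (1987), and to Andrews (1991) when the variances are unequal. Li, Andrews, and Burman and Chen all expand the criterion into linear forms, quadratic forms and remainders, and bound the forms one at a time by the inequalities of Whittle (1960). I know of no other proof of the Burman–Chen theorem.

The proof given here makes no such expansion. The mean of the criterion is close to the risk because $(1+2h)(1-2h)=1-4h^2$. Its fluctuations are small because the mean square of its gradient is at most of the order of the risk. One elementary tail bound then serves for both the criterion and the loss. Controlling a risk estimate through derivatives is familiar for Gaussian errors; see Bellec and Zhang (2021). The tail bound is built from classical devices, which are credited in Section 3.2 and proved in full.

Section 2 describes the rule. Section 3 states the theorem, its conditions and two technical lemmas. Section 4 gives an example concerning the conditions, on which the proofs do not depend. All proofs are in Section 5.

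## 2. The method and the goal.

Let $X$ take values in a compact set $I\subset\mathbb R^p$. Write $F$ for its distribution, $F_n$ for the empirical distribution of $X_1,\dots,X_n$, and $\sigma^2(x)=\operatorname{Var}(Y|X=x)$. Throughout, $s\ge2$ is an integer and

$$\sup_x E(Y^{2s+4}|X=x)<\infty,\qquad \inf_x\sigma^2(x)>0. \tag{2.1}$$

Both requirements hold in Section 4 of Burman and Chen, where the moment assumed has order $4s\ge 2s+4$.

Weight functions $W_{nk}(x,x',F)$ are indexed by vectors $k=(k_1,\dots,k_p)$ of positive integers, and $k$ ranges over a finite set $D_n$. Put $\overline W_k(x,x')=W_{nk}(x,x',F_n)$, and let $E^X$ denote expectation given $X_1,\dots,X_n$. Define

$$\hat m_k(x)=n^{-1}\sum_jY_j\overline W_k(x,X_j),\qquad \tilde m_k=E^X\hat m_k,\qquad m_{nk}(x)=\int m(x')W_{nk}(x,x',F)\,dF(x').$$

With $\|\cdot\|$ the norm of $L^2(F)$, the loss, the risk and the criterion are

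$$L_n(k)=\|\hat m_k-m\|^2,\qquad V_n(k)=E^XL_n(k),$$

$$T_n(k)=n^{-1}\sum_j\big(Y_j-\hat m_k(X_j)\big)^2\big[1+2n^{-1}\overline W_k(X_j,X_j)\big].$$

Let $\tilde k$, $k^*$ and $\hat k$ minimize these three quantities, respectively, over $D_n$. The goal is

$$L_n(\hat k)/L_n(\tilde k)\to_P1\quad\text{and}\quad V_n(\hat k)/V_n(k^*)\to_P1. \tag{2.2}$$

*Notation and conventions.* As in Burman and Chen, $O_p$ and $o_p$ are always uniform in $k\in D_n$. The error vector $\varepsilon$ has coordinates $\varepsilon_j=Y_j-m(X_j)$, and $\sigma_j^2=\sigma^2(X_j)$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|_{\rm op}$, and $\|Z\|_q=(E|Z|^q)^{1/q}$. For $G=F$ or $F_n$ put

$$S_k(G)=\iint\sigma^2(x')\overline W_k^2(x,x')\,dF_n(x')\,dG(x).$$

The decomposition into variance and squared bias is then

$$nE^X\!\int(\hat m_k-m)^2\,dG=S_k(G)+n\int(\tilde m_k-m)^2\,dG. \tag{2.3}$$

## 3. Main results.

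### 3.1. The theorem and its conditions.

The conditions keep Burman and Chen's numbering and are listed at the end of this subsection.

**LEMMA 3.1.** *Under* (A3′), (A4), (A5) *and* (A7)–(A9),

$$L_n(k)=(1+o_p(1))V_n(k)\quad\textit{and}\quad T_n(k)-n^{-1}|\varepsilon|^2=(1+o_p(1))V_n(k).$$

Suppose both relative errors are at most $\delta<1$ for every $k$. Since $|\varepsilon|^2$ does not depend on $k$, the definition of $\hat k$ gives $(1-\delta)V_n(\hat k)\le(1+\delta)V_n(k)$ for every $k$. Taking $k=k^*$ and $k=\tilde k$ yields

$$1\le\frac{V_n(\hat k)}{V_n(k^*)}\le\frac{1+\delta}{1-\delta},\qquad 1\le\frac{L_n(\hat k)}{L_n(\tilde k)}\le\Big(\frac{1+\delta}{1-\delta}\Big)^2.$$

Lemma 3.1 therefore implies the theorem.

**THEOREM 3.2.** *Under* (A3′), (A4), (A5) *and* (A7)–(A9), *both limits in* (2.2) *hold.*

**REMARK 3.1.** This is Burman and Chen's Theorem 4.4, with (A3) read as explained below. Their (A1), (A2) and (A6), the upper bound in their (A5)(i), and their restriction on the size of $D_n$ are not used.

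**REMARK 3.2.** The original proof splits the loss into two terms and the criterion into eight, one of which is split into six more. It invokes Whittle's inequalities seven times. Here these steps are replaced by the identities (5.3) and (5.4) and two applications of Lemma 3.4.

**REMARK 3.3.** If (A3′) and (A8) are dropped, (2.2) still holds with $L_n+t_n/n$ and $V_n+t_n/n$ in place of $L_n$ and $V_n$, for any constants $t_n\to\infty$.

The conditions are as follows.

**(A4)** There are positive numbers $h_{nj}$, increasing in $j$, with $\sup_n\sum_{j\ge1}h_{nj}^{-s}<\infty$. The products $\lambda_k=\lambda_{nk}=h_{nk_1}\cdots h_{nk_p}$ satisfy $\max_{k\in D_n}\lambda_k/n\to0$.

**(A5)**
(i) For some $c>0$, with probability tending to 1, $\iint\overline W_k^2(x,x')\,dF_n(x')\,dF(x)\ge c\lambda_k$ for all $k\in D_n$.
(ii) $S_k(F_n)-S_k(F)=o_p(\lambda_k)$.
(iii) $\sup_x|\overline W_k(x,x)|=O_p(\lambda_k)$.

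**(A7)** The quantities $\sup_x\int|\overline W_k(x,x')|\,dF_n(x')$ and $\sup_{x'}\int|\overline W_k(x,x')|\,dG(x)$, for $G=F$ and $G=F_n$, are $O_p(1)$.

**(A8)** $V_n(k)=(1+o_p(1))\{n^{-1}S_k(F)+\|\tilde m_k-m_{nk}\|^2+\|m_{nk}-m\|^2\}$.

**(A9)** $\int(\tilde m_k-m)^2\,d(F_n-F)=o_p(V_n(k))$.

Burman and Chen's (A3) asks that the $m_{nk}$ be uniformly bounded and different from $m$. In proving their Lemma 4.5 they take it to give the following alternative: either $\min_k\lambda_{nk}\to\infty$, or $n\|m_{nk}-m\|^2\to\infty$ for each fixed $k$. Each case implies the form used here.

**(A3′)** For each fixed $k$, $\rho_{nk}:=\lambda_{nk}+n\|m_{nk}-m\|^2\to\infty$ as $n\to\infty$ through values with $k\in D_n$.

This follows from the printed (A3) when $m_{nk}$ does not depend on $n$, as for least squares on fixed bases. It is automatic in their kernel and nearest neighbor applications, where $\lambda_{nk}\ge n^\alpha$ for some $\alpha>0$. Some such reading is unavoidable: if (A3) is taken literally and arbitrary dependence on $n$ is allowed, then (2.2) is false (Section 4).

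### 3.2. Two technical results.

In both lemmas $q\ge4$ is an even integer. The first is a standard martingale inequality, which Rio (2009) proves with the constant $q-1$. For even $q$ a binomial expansion is enough, as in the usual proof of Bonami's lemma.

**LEMMA 3.3.** *If $d_0,\dots,d_n\in L^q$ and $E(d_j|d_0,\dots,d_{j-1})=0$ for $j\ge1$, then $\|\sum d_j\|_q^2\le2^q\sum\|d_j\|_q^2$.*

The second combines the truncation of Fuk and Nagaev (1971) with the well-known martingale structure of an off-diagonal quadratic form [see, e.g., Ziemann (2025)]. Related bounds under finitely many moments appear in Whittle (1960), Baraud (2000), and Buterus and Sambale (2023).

**LEMMA 3.4.** *Let $K\ge1$ and $R,\delta>0$. Let $Z=(Z_1,\dots,Z_n)$ have independent centered coordinates with $EZ_j^2\ge1/K$ and $EZ_j^q\le K$. Let $Q$ be a polynomial of degree at most two with*

$$E|\nabla Q(Z)|^2\le KR\quad\textit{and}\quad\max_j|\partial_j^2Q|\le K. \tag{3.1}$$

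*Then, for a constant $C$ depending only on $q$, $K$ and $\delta$,*

$$P\big(|Q(Z)-EQ(Z)|>\delta R\big)\le CR^{(3-q)/2}.$$

## 4. An example.

Take $p=1$ and $s=2$. Let $X$ be uniform on $[0,1]$, and let $Y-1$ be standard normal and independent of $X$. With $N=\lceil\log n\rceil$, consider two cases:

(a) $h_{nk}=k$ and $D_n=\{1,\dots,N\}$;

(b) $h_{nk}=N+k/N$ and $D_n=\{1,\dots,N^2\}$.

Both satisfy (A4). Divide $[0,1]$ into $\lfloor h_{nk}\rfloor$ equal cells. Set $W_{nk}(x,x',G)=(1+1/n)/G(J)$ if $x$ and $x'$ lie in the same cell $J$ and $G(J)>0$, and set it to zero otherwise.

The weights integrate to $1+1/n$, and $m_{nk}\equiv1+1/n$ while $m\equiv1$. So the printed (A3) holds. So do (A1) and (A2), which ask that these integrals tend to 1 and that $\|m_{nk}-m\|\to0$ as $n$ and $k$ grow.

By Chebyshev's inequality, $F_n(J)/F(J)\to_P1$ uniformly over the $O(N^2)$ distinct cells. Hence, for $G=F$ or $F_n$,

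$$S_k(G)=(1+1/n)^2\sum_JG(J)/F_n(J)=(1+o_p(1))\lambda_k,$$

and (A5), including its upper bound, and (A7) hold. Condition (A6) asks that $a_k(x_1,x_2)=\int\overline W_k(x_1,x)\overline W_k(x_2,x)\,dF_n(x)$ satisfy $\iint a_k^2\,dG\,dG=O_p(\lambda_k)$. It holds because $a_k=(1+1/n)\overline W_k$. When no cell is empty, $\tilde m_k=m_{nk}$ is constant, which gives (A8) and (A9). Thus all nine printed conditions hold, and $nV_n(k)=(1+o_p(1))\lambda_k$.

In case (a), let $P_k$ be the projection of $\mathbb R^n$ that averages within cells. The residual vector is $\varepsilon-P_k\varepsilon-n^{-1}P_k(Y_1,\dots,Y_n)'$. So for $k=1,2$,

$$nT_n(k)=|\varepsilon|^2-|P_k\varepsilon|^2+2k+o_p(1).$$

It follows that $n\{T_n(1)-T_n(2)\}$ converges in law to $\chi_1^2-2$, and $\liminf P(\hat k\ne1)\ge P(\chi^2_1>2)>0$. On the event $\hat k\neq1$, $V_n(\hat k)/V_n(k^*)\ge2-o_p(1)$. Hence (2.2) fails under the literal (A3).

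In case (b), (A3′) holds, but $\sum_k(nV_n(k))^{-2}\ge\frac14-o_p(1)$. The original proof needs this sum to tend to zero (its Lemma 4.5(ii)), so it does not cover this case. Theorem 3.2 does, because Lemma 3.4 gives the exponent $s+\frac12$ where Whittle's inequalities give $s$.

## 5. Proofs of the results of Section 3.

**PROOF OF LEMMA 3.1.** Put $R_k=nV_n(k)$ and $U_k=nT_n(k)-|\varepsilon|^2$. Given $X_1,\dots,X_n$, the errors are independent and centered, and $nL_n(k)$ and $U_k$ are polynomials in $\varepsilon$ of degree at most two. Lemma 3.4 will be applied to each, with $R=R_k$ and $q=2s+4$.

*The risks.* By (2.1), (2.3) and (A5)(i), $\lambda_k=O_p(R_k)$. By (A8), also $\rho_{nk}=O_p(R_k)$.

Let $A=\sup_n\sum_jh_{nj}^{-s}$, so that $\sum_k\lambda_k^{-s}\le A^p$. Monotonicity gives $jh_{nj}^{-s}\le A$, and hence $\lambda_k^s\ge k_1\cdots k_p/A^p$. Thus $\rho_{nk}$ exceeds any given level for all $k$ outside a finite set that does not depend on $n$. Applying (A3′) on that set shows $\min_k\rho_{nk}\to\infty$. Therefore

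$$\sum_kR_k^{-s-1/2}\le O_p(1)\,A^p\big(\min_k\rho_{nk}\big)^{-1/2}\to_P0. \tag{5.1}$$

*The loss.* For $z\in\mathbb R^n$ let $(Bz)(x)=n^{-1/2}\sum_jz_j\overline W_k(x,X_j)$. Let $M=O_p(1)$ be the largest of the three suprema in (A7). For $G=F$ or $F_n$, the Cauchy–Schwarz inequality gives (this is Schur's test)

$$\int(Bz)^2\,dG\le M\int\sum_jz_j^2|\overline W_k(x,X_j)|\,dG(x)\le M^2|z|^2. \tag{5.2}$$

So $B:\mathbb R^n\to L^2(F)$ has norm at most $M$. With $b=\sqrt n(\tilde m_k-m)$, the polynomial $nL_n(k)=\|B\varepsilon+b\|^2$ has mean $R_k$, gradient $2B^*(B\varepsilon+b)$ and Hessian $2B^*B$. It therefore satisfies (3.1) whenever $K\ge4M^2$.

*The criterion.* Let $H_{ij}=n^{-1}\overline W_k(X_i,X_j)$, and let $\Delta$ be the diagonal part of $H$. By (5.2) with $G=F_n$, $\|H\|_{\rm op}\le M$. By (A5)(iii) and (A4), $\|\Delta\|_{\rm op}=O_p(\lambda_k/n)=o_p(1)$. Put $u_j=\hat m_k(X_j)-m(X_j)$. Then, with $I_n$ the identity matrix,

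$$u=H\varepsilon+E^Xu,\qquad U_k=(\varepsilon-u)'(I_n+2\Delta)(\varepsilon-u)-|\varepsilon|^2.$$

Comparing the two cases of (2.3) by means of (A5)(ii) and (A9) gives $E^X|u|^2=(1+o_p(1))R_k$.

Since $E^X(\varepsilon_j-u_j)^2=(1-2H_{jj})\sigma_j^2+E^Xu_j^2$,

$$E^XU_k=\sum_j(1+2H_{jj})E^Xu_j^2-4\sum_jH_{jj}^2\sigma_j^2. \tag{5.3}$$

The first sum is $(1+o_p(1))R_k$ and the second is $O_p(\lambda_k^2/n)=o_p(R_k)$. Hence $E^XU_k=(1+o_p(1))R_k$.

Differentiation in $\varepsilon$ gives

$$\tfrac12\nabla U_k=(I_n-H)'\{2\Delta\varepsilon-(I_n+2\Delta)u\}-H'\varepsilon. \tag{5.4}$$

All matrices here have operator norm $O_p(1)$, and $u$ has derivative $H$. So the Hessian of $U_k$ has norm $O_p(1)$. Also, both $E^X|\Delta\varepsilon|^2$ and $E^X|H'\varepsilon|^2$ are at most

$$(\sup\sigma^2)\sum_{i,j}H_{ij}^2\le\frac{\sup\sigma^2}{\inf\sigma^2}\,E^X|H\varepsilon|^2\le\frac{\sup\sigma^2}{\inf\sigma^2}\,E^X|u|^2.$$

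Hence (5.4) yields $E^X|\nabla U_k|^2=O_p(R_k)$.

*Conclusion.* Let $Q_k$ stand for either $nL_n(k)$ or $U_k$. It has been shown that $E^XQ_k=(1+o_p(1))R_k$. It has also been shown that (3.1) holds conditionally for all $k$ whenever $K\ge\kappa_n$, where $\kappa_n=O_p(1)$ depends only on $X_1,\dots,X_n$. By (2.1), the errors meet the moment conditions of Lemma 3.4 for every large fixed $K$. Applying that lemma conditionally and summing over $k$,

$$P\big(|Q_k-E^XQ_k|>\delta R_k\text{ for some }k\big)\le P(\kappa_n>K)+E\min\Big\{1,\,C\sum_kR_k^{-s-1/2}\Big\}.$$

Let $n\to\infty$, using (5.1) and bounded convergence, and then let $K\to\infty$. This gives $Q_k=(1+o_p(1))R_k$. □

**PROOF OF REMARK 3.3.** Conditions (A3′) and (A8) were used only for (5.1). Without them one still has $\sum_k(R_k+t_n)^{-s-1/2}\le O_p(1)A^pt_n^{-1/2}\to_P0$. The last step above, with $R=R_k+t_n$, gives $Q_k+t_n=(1+o_p(1))(R_k+t_n)$. The argument preceding Theorem 3.2 then applies. □

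**PROOF OF LEMMA 3.3.** Suppose $E(d|S)=0$, and put $a=\|S\|_q$ and $b=\|d\|_q$. In the binomial expansion of $E(S+d)^q$ the term linear in $d$ vanishes. By Hölder's inequality,

$$E(S+d)^q\le a^q+\sum_{i=2}^q\binom qi a^{q-i}b^i\le a^q+2^q(a^{q-2}b^2+b^q)\le(a^2+2^qb^2)^{q/2}.$$

The last step follows by expanding the right side, since $q/2\ge2$ is an integer. Thus $\|S+d\|_q^2\le\|S\|_q^2+2^q\|d\|_q^2$, and induction completes the proof. □

**PROOF OF LEMMA 3.4.** Assume $R\ge1$, since otherwise $C=1$ will do. The constants $C$ below depend only on $q$, $K$ and $\delta$.

Write $Q(z)=Q(0)+\sum_jb_jz_j+\sum_{i\le j}a_{ij}z_iz_j$. The variables $1,Z_1,\dots,Z_n$ are orthogonal, so $E(\partial_jQ(Z))^2\ge K^{-1}(b_j^2+\sum_{i\le j}a_{ij}^2)$ for each $j$. By (3.1),

$$\sum_jb_j^2+\sum_{i\le j}a_{ij}^2\le K^2R,\qquad|a_{jj}|\le K. \tag{5.5}$$

Now $Q(Z)-EQ(Z)=\sum_jZ_jg_j+\sum_j\xi_j$, where

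$$g_j=b_j+\sum_{i<j}a_{ij}Z_i,\qquad\xi_j=a_{jj}(Z_j^2-EZ_j^2).$$

The variable $g_j$ depends only on $Z_1,\dots,Z_{j-1}$. Applying Lemma 3.3 first to $\sum Z_jg_j$ and then to each $g_j$ gives

$$\Big\|\sum_jZ_jg_j\Big\|_q^2\le C\sum_j\|g_j\|_q^2\le C\sum_j\Big(b_j^2+\sum_{i<j}a_{ij}^2\Big)\le CR.$$

By Markov's inequality, $P(|\sum Z_jg_j|>\delta R/2)\le CR^{-q/2}$.

The $\xi_j$ are independent and centered. By (5.5), both $\sum E\xi_j^2$ and $\sum E|\xi_j|^{q/2}$ are at most $CR$. Put $y=R^{1-1/q}$, so that $y^2\ge R$. Then

$$P\big(\max_j|\xi_j|>y\big)\le CRy^{-q/2}=CR^{(3-q)/2}.$$

Finally, $e^x\mathbf 1\{|x|\le1\}\le1+x+x^2$ for all real $x$. Taking $x=\pm\xi_j/y$ and using Markov's inequality and independence gives, for either sign,

$$P\Big(\pm\sum_j\xi_j>\frac{\delta R}2,\ \max_j|\xi_j|\le y\Big)\le e^{-\delta R/(2y)}\prod_j\Big(1+\frac{E\xi_j^2}{y^2}\Big)\le Ce^{-\delta R^{1/q}/2}.$$

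Each of these probability bounds is at most $CR^{(3-q)/2}$, and adding them proves the lemma. □
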